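# A Near-Optimal Algorithm for Approximate Multiparametric Convex Programming in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a randomized recursive algorithm for approximating, within a tolerance $\epsilon$, the solution of a multiparametric convex program over a simplex of $m$ parameters. The output is a continuous piecewise affine function on a triangulation, together with a search tree. Assume that $m$ is fixed, that the value function is Hölder continuous, and that convex programs are solved exactly. Then the expected number of simplices is at most $O(\log^{2m}(1/\epsilon))$ times the least number with which interpolation of the value function can meet the same tolerance. The expected number of convex programs obeys this bound with one more logarithm. Both numbers are also $O(\epsilon^{-m/2})$, which is optimal in the worst case, and the solution is evaluated in $O(\log(1/\epsilon))$ operations.

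**Keywords:** multiparametric programming, convex programming, triangulations, Macbeath regions

## 1. Introduction

The aim of multiparametric programming is to express an optimizer as an explicit function of the problem parameters. In model predictive control this function is computed off-line and stored, so its number of pieces and its evaluation time decide whether it can be used.

For general convex programs only approximate solutions are practicable. Bemporad and Filippi [6] interpolate optimizers over a simplex and split the simplex recursively at a point of largest error. They prove that $L$ output simplices cost $O(L)$ convex programs, so that, given a polynomial convex solver, the running time is polynomial in the output size [6, Lemma 4.2 and Theorem 4.1]. No bound on $L$ is given. We show in Section 2.1 that their recursion may be infinite, and that a finite output may be polynomially larger than necessary. Other schemes use boxes [16], the double description method [17], or longest edge bisection [19]. We know of no result comparing their output with the smallest possible one.

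More is known in convex geometry. A convex body in $\mathbb R^{m+1}$ of unit diameter has an $\epsilon$-approximating polytope with $O(\epsilon^{-m/2})$ facets [12], and even with $O(\epsilon^{-m/2})$ faces in total [3]. Search structures of this size with logarithmic query time are built from overlapping ellipsoids in [1, 4]. Thus the worst-case order $\epsilon^{-m/2}$ is not new for Lipschitz functions. As for individual instances, the chord rule is within a logarithmic factor of the optimum for $m=1$ [11]. Greedy bisection has the optimal asymptotic order for $m=2$ and smooth strongly convex functions [20], and the asymptotics for smooth bodies are classical [15]. The number of vertices of an approximating polytope can be minimized up to a logarithmic factor [10], but this gives a comparable bound on the number of simplices only for $m\le2$. Closest to our work are the economical coverings of [5] and the results of Vernicos and Walsh [22], who relate the least number of flags of an approximating polytope to volumes in the Hilbert metric. These works do not produce a recursive partition.

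In this paper we replace the size of the actual output, in the theorem of [6], by the size of the *smallest possible* output. The competitor may be any family of simplices that covers the domain and meets the same tolerance, with overlaps allowed and no tree structure required. For fixed $m$ and a Hölder continuous value function, our algorithm is within a polylogarithmic factor of this competitor in expectation. It also attains the order $\epsilon^{-m/2}$ with no logarithmic loss and no Lipschitz assumption. If moreover the Hessian is nonsingular on a set of positive measure, the expected ratio between the two sizes stays bounded as $\epsilon\to0$. The precise statement is Theorem 4.1.

The method has three steps: (i) second differences of the value function define a sequence of local norms; (ii) each cell is cut by a randomly shifted grid adapted to the next norm; (iii) the leaves are triangulated compatibly. The local norms are a functional form of Macbeath regions [14, 18]. Shifted grids and random space partitions are standard tools [2, 21]. The new observation is that the cost of all recursion levels together is governed by the *sum* of the local norms, whose covering number can be compared with both benchmarks.

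## 2. Multiparametric convex programming

Consider

$$(CP_\theta)\qquad V^*(\theta)=\min_x\{f(x,\theta):\ g_i(x,\theta)\le0\ (i=1,\dots,p),\ Ax+B\theta+d=0\},$$

where $x\in\mathbb R^n$, $\theta\in\mathbb R^m$, there are $q$ equations, and $f,g_i$ are jointly convex. Let $S$ be an $m$-simplex on which the minimum is attained. Then $V^*$ is convex on $S$, and we assume that it is continuous there. For an $m$-simplex $T\subseteq S$, let $\bar V_T$ be the affine interpolant of $V^*$ at the vertices of $T$.

**Definition 2.1.** The *error* of $T$ is $\epsilon^{CP}(T)\triangleq\max_T(\bar V_T-V^*)$.

**Definition 2.2.** $L^*(\epsilon)$ is the least number of $m$-simplices of error at most $\epsilon$ whose union is $S$.

The error is the value of one convex program. The affine interpolant $\hat x$ of optimizers at the vertices of $T$ is feasible and satisfies $f(\hat x(\theta),\theta)\le\bar V_T(\theta)$ on $T$ [6, Propositions 3.1 and 3.5]. We also use the following immediate fact.

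$$\text{If } V^* \text{ minus an affine function ranges, on } T\text{, in an interval of length } \epsilon\text{, then } \epsilon^{CP}(T)\le\epsilon. \tag{1}$$

Continuity is necessary for $L^*(\epsilon)$ to be finite for all $\epsilon>0$, since a finite cover bounds the oscillation of $V^*$ at each point by $\epsilon$.

Let $\mu_0,\dots,\mu_m$ be the barycentric coordinates of $S$. We use $\mu_1,\dots,\mu_m$ as coordinates of $\theta$ and put $|\theta-\theta'|\triangleq\max_i|\mu_i(\theta)-\mu_i(\theta')|$. Define

$$\Gamma\triangleq\epsilon^{CP}(S),\qquad W\triangleq V^*-\bar V_S,\qquad \omega(\tau)\triangleq\max_{|\theta-\theta'|\le\tau}|W(\theta)-W(\theta')|.$$

Thus $-\Gamma\le W\le0$. We assume $0<\epsilon<\Gamma$, since otherwise $S$ needs no splitting. Let

$$\lambda\triangleq\min\{j\in\mathbb N:\omega(2^{-j})\le\epsilon/4\},\qquad J_0\triangleq\lceil\log_2(4\Gamma/\epsilon)\rceil .$$

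Convexity along a segment from a vertex to a minimizer of $W$ gives $\omega(\tau)\ge\tau\Gamma$ for $\tau\le1$. Hence $\lambda\ge J_0\ge3$. If $V^*$ is Hölder continuous, that is, if

$$\omega(\tau)\le H\tau^\alpha\quad(0\le\tau\le1)\qquad\text{for some }H\text{ and }0<\alpha\le1, \tag{2}$$

then $\lambda\le\lceil\alpha^{-1}\log_2(4H/\epsilon)\rceil$.

Below, $c$ and $C$ denote positive constants depending only on $m$, while $C_\alpha$ depends only on $m$ and $\alpha$. As in [6], the convex solver is an exact oracle. Arithmetic on real numbers is exact as well.

### 2.1. Splitting at a point of largest error

If $\epsilon^{CP}(T)>\epsilon$, the algorithm of [6] computes a maximizer of $\bar V_T-V^*$, substitutes it for each vertex in turn, and recurs on the nondegenerate simplices so obtained.

**Proposition 2.1.** *For the problem $\min\{\theta_1^2-x:x^2\le\theta_2\}$ on the triangle with vertices $(\pm1,0),(0,1)$, this recursion does not terminate for any $\epsilon\le1$.*

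**Proof:** Here $V^*=\theta_1^2-\sqrt{\theta_2}$. On the triangle $T_y$ with vertices $(\pm1,0),(0,y)$, where $0<y\le1$,

$$\bar V_{T_y}-V^*=1-\theta_1^2+\sqrt{\theta_2}-\theta_2(1+\sqrt y)/y .$$

The maximum exceeds 1 and is attained only at $(0,y')$, with $y'=y^2/(2+2\sqrt y)^2\in(0,y)$. Hence $T_y$ is split, and $T_{y'}$ is one of its children. □

**Proposition 2.2.** *For the problem $\min\{x:\theta_1^2\le x\}$ on the triangle with vertices $(0,0),(0,1),(1,0)$, and $\epsilon=4^{-k-1}$, the recursion returns at least $3^k$ triangles, whereas $L^*(\epsilon)\le2^{k+1}$.*

**Proof:** Cutting $S$ into $2^k$ vertical strips of equal width, and each strip into at most two triangles, gives the bound on $L^*$.

Consider a triangle whose vertices have abscissae $(a,a,b)$, and call $|b-a|$ its width. Its error is $(b-a)^2/4$, and every maximizer has abscissa $e=(a+b)/2$. Splitting creates a triangle of type $(a,a,e)$ and at least one of type $(a,e,b)$. The latter has the same error, attained only at the midpoint of the edge joining the abscissae $a$ and $b$. It therefore splits into types $(a,e,e)$ and $(e,e,b)$. Thus each triangle of the first kind with width above $2^{-k}$ produces at least three of half the width. □

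## 3. Error bounds

Put $\delta_k\triangleq2^{1-k}\Gamma$, and let $K$ be the least $k\ge0$ with $\delta_k\le8\epsilon$. Then $\delta_K\ge2\epsilon$ and $K<J_0$. In this section we fix an integer $J\ge J_0$ and set

$$\tau\triangleq2^{-J},\qquad P\triangleq\{\theta\in S:\mu_i(\theta)\ge\tau/(m+1),\ i=0,\dots,m\}.$$

### 3.1. Local norms

For $\theta\in\operatorname{int}S$, let $\|\cdot\|_{\theta,k}$ be the norm whose unit ball is the symmetric convex body

$$M_k(\theta)\triangleq\{h:\ \theta\pm h\in S,\ \ W(\theta+h)+W(\theta-h)-2W(\theta)\le\delta_k\}.$$

The next lemma adapts the basic properties of Macbeath regions [14].

**Lemma 3.1.** *Let $\theta\in\operatorname{int}S$, let $s$ be a subgradient of $W$ at $\theta$, and put $\gamma(h)\triangleq W(\theta+h)-W(\theta)-s'h$.*

(i) *$\|h\|_{\theta,0}=\max_i|\mu_i(\theta+h)-\mu_i(\theta)|/\mu_i(\theta)$, and $\|h\|_{\theta,k+1}\le2\|h\|_{\theta,k}$.*

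(ii) *If $\|h\|_{\theta,k}\le1$, then $0\le\gamma(h)\le\delta_k\|h\|_{\theta,k}$.*

(iii) *If $\|y-\theta\|_{\theta,k}\le1/4$, then $\|\cdot\|_{y,k}\le4\|\cdot\|_{\theta,k}$. If $\|y-\theta\|_{\theta,k}\le1/16$, then also $\|\cdot\|_{\theta,k}\le4\|\cdot\|_{y,k}$.*

**Proof:** Second differences of $W$ never exceed $2\Gamma=\delta_0$, and convexity gives $\frac12M_k(\theta)\subseteq M_{k+1}(\theta)$. This proves (i).

The function $\gamma$ is convex and nonnegative, vanishes at 0, and satisfies $\gamma(h)+\gamma(-h)\le\delta_k$ on $M_k(\theta)$. This proves (ii).

For (iii), note that $y$ is interior to $\theta+M_k(\theta)\subseteq S$. Let $u=y-\theta$ and $\|h\|_{\theta,k}\le1/4$. Then $y\pm h\in S$, and by (ii) the second difference at $y$ is $\gamma(u+h)+\gamma(u-h)-2\gamma(u)\le\delta_k$. This gives the first claim. Under the stronger hypothesis it yields $\|u\|_{y,k}\le1/4$, so the roles of $y$ and $\theta$ can be exchanged. □

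A *frame* of a norm $\|\cdot\|$ is built as follows (cf. [7]). For $j=1,\dots,m$, take $a_j\ne0$ orthogonal to $h_1,\dots,h_{j-1}$, let $h_j$ maximize $a_j'h$ over the unit ball, and scale $a_j$ so that $a_j'h_j=1$.

**Lemma 3.2.** *Every $h$ can be written as $\sum_jc_jh_j$, and*

$$\max_j|a_j'h|\ \le\ \|h\|\ \le\ \sum_j|c_j|\ \le\ 2^m\max_j|a_j'h|.$$

**Proof:** The first inequality holds by the scaling of $a_j$. The matrix $(a_i'h_j)$ is upper triangular, with unit diagonal and entries in $[-1,1]$. So the $h_j$ form a basis and $|c_i|\le|a_i'h|+\sum_{j>i}|c_j|$. Back substitution gives $|c_i|\le2^{m-i}\max_j|a_j'h|$. □

A frame of $\|\cdot\|_{\theta,k}$ costs $m+1$ convex programs. One computes $V^*(\theta)$. Each of the others maximizes $a_j'h$ over $(h,x^+,x^-)$, subject to $\theta\pm h\in S$, feasibility of $x^\pm$ for $(CP_{\theta\pm h})$, and

$$f(x^+,\theta+h)+f(x^-,\theta-h)\le2V^*(\theta)+\delta_k .$$

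### 3.2. Comparison with the smallest cover

For $0\le t\le K$ define the norm

$$N_\theta(h)\triangleq\sum_{k=0}^t\|h\|_{\theta,k}.$$

A *patch* of order $t$ is a set $\{\theta+h:N_\theta(h)\le1/16\}$ with $\theta\in P$. Let $\nu_t$ be the least number of such patches covering $P$. The following bound is analogous to the volume estimate in [22, Theorem 17].

**Proposition 3.1.** $\nu_t\le CJ^{2m}L^*(\epsilon)$.

**Proof:** Let $T$ have error at most $\epsilon$, vertices $w_0,\dots,w_m$ and barycentric coordinates $\beta_0,\dots,\beta_m$. By symmetry it suffices to cover $T_0=\{\theta\in T\cap P:\beta_0\ge1/(m+1)\}$ by $CJ^{2m}$ patches.

Let $\theta\in T_0$, $e_i=w_i-w_0$ and $h=\beta_i(\theta)e_i/(m+1)$. Then $\theta\pm h\in T$, and the second difference is at most $2(\bar V_T-V^*)(\theta)\le2\epsilon\le\delta_k$ for all $k\le t$. Hence $\|e_i\|_{\theta,k}\le(m+1)/\beta_i(\theta)$. Lemma 3.1(i) also gives $\|e_i\|_{\theta,k}\le2^k(m+1)/\tau\le(m+1)/\tau^2$. As $t+1\le J$,

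$$N_\theta(e_i)\le\frac{2(m+1)J}{\beta_i(\theta)+\tau^2}.$$

For $i=1,\dots,m$, the function $\ln(\beta_i+\tau^2)$ ranges in an interval of length at most $2J$. Divide this interval into pieces of length at most $\eta=1/(64m(m+1)J)$. This divides $T_0$ into at most $CJ^{2m}$ classes. If $\theta,y$ are in the same class, then $|\beta_i(y)-\beta_i(\theta)|\le2\eta(\beta_i(\theta)+\tau^2)$. Therefore $N_\theta(y-\theta)\le4m(m+1)J\eta=1/16$, and each class lies in one patch. □

### 3.3. Bounds from the modulus of continuity

We dominate each local norm by the Hessian of a smooth convex function. The construction is the logarithmic Laplace transform, used in a similar way for the entropic barrier [9].

**Lemma 3.3.** *For each $k$ there is a smooth convex function $U_k$ on $\operatorname{int}S$ such that*

$$h'\nabla^2U_k(\theta)h\ge c\|h\|_{\theta,k}^2\quad\text{for all }h,\qquad \nabla U_k(\theta)'h\le\frac{\omega(|h|)}{\delta_k}+C\quad\text{if }\theta+h\in S .$$

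**Proof:** Let $w=W/\delta_k$ on $S$ and $w=+\infty$ elsewhere, and let $w^c(s)=\max_y(s'y-w(y))$. Put

$$U_k(\theta)\triangleq\ln\int_{\mathbb R^m}e^{s'\theta-w^c(s)}\,ds .$$

Fix $\theta\in\operatorname{int}S$. The convex function $\varphi(s)=w^c(s)-s'\theta+w(\theta)$ is nonnegative and vanishes at a subgradient $s_0$ of $w$ at $\theta$. It grows at least linearly, locally uniformly in $\theta$. Hence $U_k$ is smooth, and its gradient and Hessian are the mean and covariance of the probability density proportional to $e^{-\varphi}$.

Let $Y=\{\varphi\le1\}$. For $j\ge1$, convexity gives $\{\varphi\le j\}\subseteq s_0+j(Y-s_0)$. Consequently

$$e^{-1}\operatorname{vol}Y\le\int e^{-\varphi}\le\int(1+\varphi)e^{-\varphi}\le C\operatorname{vol}Y. \tag{3}$$

In particular the mean of $\varphi$ is at most $C$. Averaging the inequality $s'h\le w(\theta+h)-w(\theta)+\varphi(s)$ proves the gradient bound.

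For the Hessian bound it suffices, by homogeneity, to show that $s'h$ has variance at least $c$ when $h\notin M_k(\theta)$. For such $h$, after possibly changing its sign, we have $w(\theta+h)-w(\theta)-s_0'h>1/2$. Since $w$ is closed and convex, the left side equals $\sup_s[(s-s_0)'h-\varphi(s)]$. Choose $s$ with $(s-s_0)'h>\varphi(s)+1/2$. The point $s_1=s_0+(s-s_0)/\max\{1,\varphi(s)\}$ lies in $Y$ and satisfies $(s_1-s_0)'h\ge1/2$.

Thus the range of $s'h$ on $Y$ has length $\Delta\ge1/2$. At some $\bar s\in Y$, the value of $s'h$ differs from its mean by at least $\Delta/2$. On $\bar s+(Y-\bar s)/4$ it differs by at least $\Delta/4$. By (3) this set has probability at least $c$. □

**Proposition 3.2.** $\displaystyle \nu_t\le C\Big(\delta_t^{-1/2}\sum_{j=0}^J\sqrt{\omega(2^{-j})}+J^{5/2}\Big)^m.$

**Proof:** Let $\rho(\theta)=1/\operatorname{vol}\{h:N_\theta(h)\le1\}$ and $P'=\{\theta:\mu_i\ge\tau/(2m+2),\ i=0,\dots,m\}$. We first show that

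$$\nu_t\le C\int_{P'}\rho. \tag{4}$$

For $\theta\in P$ put $B_\theta=\{\theta+h:N_\theta(h)\le1/272\}\subseteq P'$. By Lemma 3.1(iii), $N_y$ and $N_\theta$ agree within a factor 4 for $y\in B_\theta$. Hence $\int_{B_\theta}\rho\ge c$. Take a maximal disjoint family of sets $B_{\theta^i}$. Every $B_\theta$ meets some $B_{\theta^i}$, and then $N_{\theta^i}\le16N_\theta$ and $N_{\theta^i}(\theta-\theta^i)\le17/272=1/16$. The patches centered at the $\theta^i$ therefore cover $P$, which proves (4).

Now let $U=\sum_{k=0}^t(t-k+1)^2U_k$. The Cauchy–Schwarz inequality and Lemma 3.3 give

$$N_\theta(h)^2\le\frac{\pi^2}6\sum_{k=0}^t(t-k+1)^2\|h\|^2_{\theta,k}\le C\,h'\nabla^2U(\theta)h .$$

Hence $\rho^2\le C\det\nabla^2U$, and $\nabla U$ is injective. Since $\delta_k=2^{t-k}\delta_t$, we also have

$$\nabla U(\theta)'h\le C\big(\omega(|h|)/\delta_t+J^3\big)\qquad(\theta+h\in S). \tag{5}$$

By symmetry among the vertices of $S$, it suffices to integrate over the region $\mu_0\ge1/(m+1)$. For $\mathbf j\in\mathbb N^m$, let $R_{\mathbf j}$ be the part of this region where $2^{-j_i-1}<\mu_i\le2^{-j_i}$ for $i=1,\dots,m$. From a point of $R_{\mathbf j}$, a step $\pm2^{-j_i-1}/(m+1)$ in the $i$th coordinate remains in $S$. So (5) gives

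$$|\partial_iU|\le C2^{j_i}\sigma_{j_i}\ \text{ on }R_{\mathbf j},\qquad\text{where }\ \sigma_j\triangleq\omega(2^{-j})/\delta_t+J^3 .$$

The integral of $\det\nabla^2U$ over $R_{\mathbf j}$ is the volume of $\nabla U(R_{\mathbf j})$, and $\operatorname{vol}R_{\mathbf j}\le\prod_i2^{-j_i}$. Using Cauchy–Schwarz again, we obtain

$$\int_{R_{\mathbf j}}\rho^2\le C\prod_i2^{j_i}\sigma_{j_i},\qquad\int_{R_{\mathbf j}}\rho\le C\prod_i\sqrt{\sigma_{j_i}}. \tag{6}$$

Only sets $R_{\mathbf j}$ with all $j_i\le J+C$ meet $P'$. Summing (6) over them and using the monotonicity of $\omega$ completes the proof. □

By Aleksandrov's theorem [13, Section 6.4], $V^*$ has a second order Taylor expansion almost everywhere. Let $G(\theta)$ be its Hessian in this sense, and put $\mathcal A\triangleq\int_S\sqrt{\det G}$.

**Proposition 3.3.** *Assume (2), and let $\epsilon\to0$ with $J_0\le J\le2\lambda$. Then*

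$$\limsup\epsilon^{m/2}\nu_K\le C\mathcal A,\qquad\liminf\epsilon^{m/2}L^*(\epsilon)\ge c\mathcal A .$$

**Proof:** Take $t=K$. Let $\theta\in\operatorname{int}S$ be a point where the expansion holds, and let $G'=G(\theta)+\eta I$ with $\eta>0$. For all large $k$ we have $\|h\|_{\theta,k}^2\le h'G'h/\delta_k$ for every $h$. The remaining norms are finitely many and do not depend on $\epsilon$. Thus $N_\theta(h)\le(C\epsilon^{-1/2}+O(1))\sqrt{h'G'h}$. Letting $\eta\to0$ gives $\limsup\epsilon^{m/2}\rho(\theta)\le C\sqrt{\det G(\theta)}$.

Next, $\epsilon\sigma_j\le H2^{-\alpha j}+\epsilon J^3$ and $\epsilon J^5\to0$. By (6), $\epsilon^{m/2}\rho$ is bounded in $L^2(R_{\mathbf j})$ for each fixed $\mathbf j$, hence uniformly integrable there. It follows that

$$\limsup\int_{R_{\mathbf j}}\epsilon^{m/2}\rho\le C\int_{R_{\mathbf j}}\sqrt{\det G}.$$

Again by (6), the sets with $j^*<\max_ij_i\le J+C$ contribute at most $C_\alpha H^{m/2}2^{-\alpha j^*/2}$ in the limit. Letting $j^*\to\infty$ and using (4) proves the first claim.

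For the second, let $G(\theta)$ be positive definite and let $T\ni\theta$ have error at most $\epsilon$. If $\theta+h\in T$, then

$$2\epsilon\ge W(\theta)+W(\theta+h)-2W(\theta+h/2)=h'G(\theta)h/4+o(|h|^2).$$

For small $\epsilon$ this excludes $h'G(\theta)h=9\epsilon$. By convexity $T$ lies inside that ellipsoid, so $\operatorname{vol}T\le C\epsilon^{m/2}/\sqrt{\det G(\theta)}$. For an optimal cover we have $L^*(\epsilon)=\int_S\sum_{T\ni\theta}(\operatorname{vol}T)^{-1}d\theta$, and Fatou's lemma gives the claim. □

## 4. An approximate multiparametric convex solver

We first partition $P$ for a given $J$. We then triangulate the partition and embed both steps in a solver that finds a suitable $J$ by itself.

### 4.1. A recursive algorithm

The *cells of level 0* are the full-dimensional sets of the form

$$\{\theta\in P:(16/17)^{z_i+1}\le\mu_i(\theta)\le(16/17)^{z_i},\ i=0,\dots,m\},\qquad z\in\mathbb N^{m+1}.$$

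The following procedure is called on each of them, with $\kappa\triangleq2^{m+6}$.

**Algorithm 4.1** (input: a cell $Q$ of level $k$)

1. If $k=K$, return $Q$ as a *leaf*.
2. Choose $\theta_Q\in Q$ and compute a frame $a_1,\dots,a_m$ of $\|\cdot\|_{\theta_Q,k+1}$.
3. Draw $u_1,\dots,u_m$ independently and uniformly from $[0,1)$.
4. For each $z\in\mathbb Z^m$ such that $\{\theta\in Q:z_j\le\kappa a_j'\theta+u_j\le z_j+1,\ j=1,\dots,m\}$ is full-dimensional, call the algorithm on this set as a cell of level $k+1$.

The cells of each level cover $P$ and have disjoint interiors. We call the hyperplanes $\kappa a_j'\theta+u_j\in\mathbb Z$ the *grid hyperplanes* of $Q$.

**Lemma 4.1.**

(i) *If $\theta,y$ lie in one cell of level $k$, then $\|y-\theta\|_{\theta,k}\le1/16$.*

(ii) *Each cell has at most $b\triangleq(\kappa/4+2)^m$ children.*

(iii) *With probability one, no point lies in more than $2^{2m+1}$ cells of one level.*

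**Proof:** For $k=0$, (i) follows from Lemma 3.1(i). Suppose it holds for a cell $Q$ of level $k$. For $\theta\in Q$, both $\|\theta-\theta_Q\|_{\theta_Q,k+1}$ and $\|\theta-\theta_Q\|_{\theta,k+1}$ are at most $1/8$. By Lemma 3.1(iii),

$$\tfrac14\|\cdot\|_{\theta_Q,k+1}\le\|\cdot\|_{\theta,k+1}\le4\|\cdot\|_{\theta_Q,k+1}\qquad(\theta\in Q). \tag{7}$$

For $\theta,y$ in one child, Lemma 3.2 then gives $\|y-\theta\|_{\theta,k+1}\le4\cdot2^m/\kappa=1/16$. This proves (i). Moreover $|a_j'(\theta-\theta_Q)|\le1/8$ on $Q$, which proves (ii).

For (iii), expose the shifts $u_j$ of all cells one at a time. Almost surely, no new grid hyperplane contains a nonempty intersection of earlier ones, as there are only countably many such intersections. Hence each point lies on at most $m$ grid hyperplanes in total. It lies in at most $2^{m+1}$ cells of level 0, and each grid hyperplane through it at most doubles the number of cells containing it. □

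The next lemma shows that the number of cells meeting a patch does not grow with the depth of the recursion.

**Lemma 4.2.** *Let $D$ be a patch of order $t$, and let $Z_k$ be the number of cells of level $k$ meeting $D$. For every integer $\ell\ge1$, $\mathbb EZ_t^\ell$ is bounded by a constant depending only on $m$ and $\ell$.*

**Proof:** Let $\theta$ be the center of $D$ and put $\zeta_k=\max\{\|h\|_{\theta,k}:N_\theta(h)\le1\}$. Take a frame of $N_\theta$. Lemma 3.2 gives $\zeta_k\le2^m\sum_j\|h_j\|_{\theta,k}$, so

$$\sum_{k=0}^t\zeta_k\le2^m\sum_jN_\theta(h_j)\le m2^m. \tag{8}$$

On $D$, each $\mu_i/\mu_i(\theta)$ lies in $[15/16,17/16]$. Hence $Z_0\le4^{m+1}$.

Condition on the cells of level $k-1$, where $1\le k\le t$. Let $Q$ be one of them, meeting $D$ at a point $y$. By (7) and Lemma 3.1(iii),

$$\|\cdot\|_{\theta_Q,k}\le4\|\cdot\|_{y,k}\le16\|\cdot\|_{\theta,k}.$$

So each linear form $a_j$ in the frame of $Q$ varies by at most $2\zeta_k$ on $D$. The probability that a grid hyperplane of $Q$ meets $D$ is therefore at most $2m\kappa\zeta_k$. If none does, at most one child of $Q$ meets $D$. The number $\xi_Q$ of children meeting $D$ thus satisfies $\mathbb E\xi_Q^\ell\le1+2m\kappa b^\ell\zeta_k$.

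By Hölder's inequality, $Z_k^\ell\le Z_{k-1}^{\ell-1}\sum_Q\xi_Q^\ell$. It follows that

$$\mathbb EZ_k^\ell\le(1+2m\kappa b^\ell\zeta_k)\,\mathbb EZ_{k-1}^\ell .$$

The product of these factors is bounded by (8). □

### 4.2. Triangulation of the leaves

The leaves need not meet face to face. For $\theta\in P$, let $I(\theta)$ be the set of all leaves and all facets of $P$ that contain $\theta$, and let $F(\theta)$ be their intersection. We call the polytopes $F(\theta)$ *strata*.

**Lemma 4.3.** *The relative interior of $F(\theta)$ is $\{y:I(y)=I(\theta)\}$. The relative boundary of a stratum is a union of strata of smaller dimension.*

**Proof:** Let $y$ be relatively interior to $F=F(\theta)$. If a polytope contains $F$, each of its inequalities that is tight at $y$ is tight on all of $F$. Hence $P$ has the same tangent cone at $\theta$ and at $y$. Also, for each leaf in $I(\theta)$, the tangent cone at $\theta$ is contained in the tangent cone at $y$.

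At either point, the tangent cones of the leaves containing that point are full-dimensional, have disjoint interiors, and cover the tangent cone of $P$. So all the inclusions are equalities, and no further leaf contains $y$. Thus $I(y)=I(\theta)$.

Equality of the cones also shows that the segment from $y$ to $\theta$ can be prolonged beyond $\theta$ within $F$. So every $\theta$ is relatively interior to $F(\theta)$, and the first claim follows.

Finally, let $y$ be on the relative boundary of $F$. Then $I(y)\supseteq I(\theta)$, so $F(y)\subseteq F$. As $y$ is relatively interior to $F(y)$, this stratum lies in a proper face of $F$. □

Choose a *center* $c_F$ in the relative interior of each stratum $F$. In order of increasing dimension, triangulate $F$ by joining $c_F$ to the triangulation of its relative boundary. By Lemma 4.3, this barycentric subdivision is a face-to-face triangulation of $P$. Its $m$-simplices are the sets $\operatorname{conv}\{c_{F_0},\dots,c_{F_m}\}$, where $F_0\subset\dots\subset F_m$ are strata and $\dim F_j=j$. Each of them lies in a leaf.

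**Lemma 4.4.** *The expected number of cells of level $t$ is at most $C\nu_t$. The expected number of $m$-simplices is at most $C\nu_K$.*

**Proof:** For the first claim, sum Lemma 4.2 with $\ell=1$ over a smallest cover by patches.

For the second, Lemma 4.1(iii) gives $|I(\theta)|\le\ell\triangleq2^{2m+1}+m$ for all $\theta$, almost surely. A simplex with $F_0=\{\theta\}$ is determined by $I(\theta)$ and by the $m$ subsets of it that define $F_1,\dots,F_m$. If $\theta$ lies in a patch $D$ of order $K$, the members of $I(\theta)$ are among the $Z_K$ leaves meeting $D$ and the $m+1$ facets of $P$. So at most $2^{\ell m}(Z_K+m+2)^\ell$ simplices have $F_0\subseteq D$. Apply Lemma 4.2 and sum over a smallest cover. □

### 4.3. The general solver

Let $\psi$ be the homothety of ratio $1-\tau$ about the barycenter of $S$. It maps $S$ onto $P$ and moves each point by at most $\tau$.

**Algorithm 4.2**

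1. Compute $\Gamma$ and set $J=J_0$.
2. Run Algorithm 4.1 on all cells of level 0, triangulate the leaves, and map the triangulation to $S$ by $\psi^{-1}$.
3. Compute one optimizer at each vertex and the error of each simplex.
4. If some error exceeds $\epsilon$, double $J$ and go to step 2, with fresh random shifts. Otherwise return the interpolant $\hat x$ of the optimizers.

We call one execution of steps 2–4 a *pass*. The algorithm needs no knowledge of $\omega$. Each convex program it solves has at most $2n+m$ variables, $2p+1$ nonlinear constraints and $2q+2m+2$ affine constraints.

**Lemma 4.5.** *A pass with $J\ge\lambda$ always succeeds. Hence every pass has $J<2\lambda$.*

**Proof:** Let $T$ be a simplex of the pass, so that $\psi(T)$ lies in a leaf. By Lemmas 3.1(ii) and 4.1(i), there is an affine function $\underline V$ with $0\le W-\underline V\le\delta_K/16\le\epsilon/2$ on that leaf. Also $|W-W\circ\psi|\le\omega(\tau)\le\epsilon/4$. Thus $W-\underline V\circ\psi$ lies in $[-\epsilon/4,3\epsilon/4]$ on $T$, and (1) applies. □

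**4.3.1. Evaluation of the solution.** Store the tree of cells, and a balanced dictionary that associates with each set $I(y)$ the center of $F(y)$ and the optimizer at the preimage of that center. There are at most $CJ^{m+1}b^K$ leaves, so a lookup takes $O(J)$ comparisons.

Given $\theta$, put $y=\psi(\theta)$. By Lemma 4.1, descending the tree yields $I(y)$ in $O(J)$ operations, together with $O(J)$ inequalities describing $F=F(y)$. If $y\ne c_F$, a ratio test finds the point $y'$ at which the ray from $c_F$ through $y$ leaves $F$. We repeat with $y'$, whose stratum has smaller dimension. After at most $m+1$ rounds, $y$ is written as a convex combination of the vertices of one simplex. The same combination of the stored optimizers is $\hat x(\theta)$. The total cost is $O(\lambda+n)$.

**4.3.2. Complexity analysis.** Let $L$ be the number of simplices returned, and let $N_{cp}$ be the number of convex programs solved in all passes.

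**Theorem 4.1.** *Let $m$ be fixed, let $V^*$ be continuous on $S$, and let $0<\epsilon<\Gamma$. Algorithm 4.2 terminates. It returns a face-to-face triangulation of $S$ with all errors at most $\epsilon$, and a continuous piecewise affine $\hat x$ that is feasible and satisfies $f(\hat x(\theta),\theta)\le V^*(\theta)+\epsilon$ on $S$. With probability one, $\hat x$ can be evaluated at every point in $O(\lambda+n)$ operations. Moreover:*

(i) *$\mathbb EL\le C\lambda^{2m}L^*(\epsilon)$ and $\mathbb EN_{cp}\le C\lambda^{2m+1}L^*(\epsilon)$.*

(ii) *If (2) holds, then $\lambda\le\lceil\alpha^{-1}\log_2(4H/\epsilon)\rceil$, and both $\mathbb EL$ and $\mathbb EN_{cp}$ are at most $C_\alpha(H/\epsilon)^{m/2}$.*

(iii) *If (2) holds and the Hessian of $V^*$ is nonsingular on a set of positive measure, then $\limsup_{\epsilon\to0}\mathbb EL/L^*(\epsilon)\le C_\alpha$.*

**Proof:** Termination is Lemma 4.5, and the error bound is checked in step 4. Feasibility and suboptimality follow from the facts recalled in Section 2. The function $\hat x$ is continuous because the triangulation is face to face and each vertex carries one optimizer. Evaluation was treated in Section 4.3.1.

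A pass solves $m+1$ programs for each cell of level below $K$, one for each vertex, and one for each simplex. By Lemma 4.4, it produces in expectation at most $C\nu_K$ simplices and solves at most $C\sum_{t\le K}\nu_t$ programs. We bound $\mathbb EL$ and $\mathbb EN_{cp}$ by summing these quantities over all values $J=2^iJ_0<2\lambda$.

Part (i) follows from Proposition 3.1, since $K<J$ and the values of $J$ grow geometrically.

For (ii), put $r=H/\epsilon>1$. By Proposition 3.2 and $\delta_K\ge2\epsilon$,

$$\sum_{t\le K}\nu_t\le C\Big(\sum_{j=0}^J\sqrt{\omega(2^{-j})/\epsilon}\Big)^m+CJ^{5m/2+1}. \tag{9}$$

As $J\le C_\alpha\log(4r)$, condition (2) bounds the right side by $C_\alpha r^{m/2}$. There are at most $2+\log_2(\lambda/J_0)$ values of $J$. If $\Gamma/\epsilon\ge\sqrt r$, this number is at most $C_\alpha$ and we are done. Otherwise we use $\omega\le\Gamma$ in (9). The sum over all passes is then at most $C_\alpha r^{m/4}\log^C(4r)\le C_\alpha r^{m/2}$.

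For (iii), the problem is fixed, so $\Gamma/\epsilon\ge\sqrt r$ for small $\epsilon$ and there are at most $C_\alpha$ values of $J$. Proposition 3.3 gives

$$\limsup\epsilon^{m/2}\,\mathbb EL\le C_\alpha\mathcal A,\qquad\liminf\epsilon^{m/2}L^*(\epsilon)\ge c\mathcal A .$$

Here $\mathcal A>0$ by hypothesis, and $\mathcal A<\infty$ by (ii) and $L^*(\epsilon)\le L$. □

*Remark 4.1.* The order in (ii) cannot be improved. For $V^*=cH\sum_i\theta_i^2$, a simplex of error at most $\epsilon$ has edges of length at most $C\sqrt{\epsilon/H}$. Hence $L^*(\epsilon)\ge c(H/\epsilon)^{m/2}$.

*Remark 4.2.* The work outside the oracle involves only polytopes in $\mathbb R^m$ given by $O(J)$ inequalities. To list the strata, call a set of leaves and facets *active* if its members share a point. Active sets are subsets of the sets $I(y)$, so their number is at most $C$ times the number of simplices. All one-element extensions of an active set are found by descending the tree with its intersection. Each stratum is $F(y)$ for any $y$ relatively interior to a suitable one of these intersections. This takes at most $J^C$ operations per simplex. Consequently, if the convex solver is polynomial, the expected running time is at most $L^*(\epsilon)$ times a polynomial in $\lambda$ and the input size.

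## 5. Adaptation to other classes of multiparametric problems

The proofs use only convexity of $f$ and of the set of feasible pairs $(x,\theta)$, attainment of the minimum, and continuity of $V^*$. Under these assumptions they also cover the two classes treated in [6, Section 5].

### 5.1. Semidefinite programming

With a linear objective and a linear matrix inequality in $(x,\theta)$, all the auxiliary problems are semidefinite programs. The value function is semialgebraic, and a continuous semialgebraic function on a compact set is Hölder continuous by the Łojasiewicz inequality [8, Section 2.6]. Thus parts (i) and (ii) of Theorem 4.1 hold with $\lambda=O(\log(1/\epsilon))$, even if $S$ touches the boundary of the set of feasible parameters. The same argument applies to the problem of Proposition 2.1.

For a linear objective, any affine feasible solution that is $\epsilon$-suboptimal on a simplex $T$ forces $\epsilon^{CP}(T)\le\epsilon$, by (1). In this case $L^*(\epsilon)$ is a lower bound on the size of *every* $\epsilon$-suboptimal piecewise affine solution over simplices, whether or not it interpolates optimizers.

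### 5.2. Geometric programming

Taking logarithms of the variables, parameters and posynomials gives a problem of the form $(CP_\theta)$. On a simplex in the interior of the set where the transformed problem has an optimizer, its value function is Lipschitz. Theorem 4.1 then applies with $\alpha=1$ and yields a solution within a factor $e^\epsilon$ of the optimum.

## 6. Conclusions

For a fixed number of parameters and a Hölder continuous value function on a simplex, a continuous explicit solution with logarithmic evaluation time can be computed at an expected cost within a polylogarithmic factor of the smallest simplicial cover. The same algorithm has the optimal worst-case order.

The result is asymptotic. Its constants grow very quickly with $m$, and we make no claim about practical performance. We have not shown that the exponent $2m$ is best possible, and we do not know whether a constant ratio can be achieved on all instances.
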